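# Estimating the density of a conditional expectation with common random numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the expected number of simulation runs needed to estimate the density of a conditional expectation when random seeds may be shared between scenarios. The simulator is a black box with bounded output, and the density has Sobolev smoothness $\beta>1$. The answer depends on the singular values $\lambda_1\ge\lambda_2\ge\cdots$ of the simulation error, viewed as a function of scenario and seed. Over simulators whose spectral tails are bounded by those of a given sequence $(\lambda_i)$ with $\lambda_2>0$, the minimax cost of mean integrated squared error $\varepsilon^2$ has order
$$\varepsilon^{-2}k^2\Big\{\sum_{i\le k}\lambda_i+\Big(k\sum_{i>k}\lambda_i^2\Big)^{1/2}\Big\}^2,\qquad k=\lceil\varepsilon^{-1/\beta}\rceil .$$
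One procedure attains this cost without knowing the spectrum. If seeds are never shared, the minimax cost has the strictly larger order $\varepsilon^{-2}k^3$. For a summable spectrum and budget $c$, sharing improves the rate from $c^{-2\beta/(2\beta+3)}$ to $c^{-2\beta/(2\beta+2)}$.

**Keywords and phrases:** Nested simulation, kernel density estimation, common random numbers, low-rank approximation, minimax rate.

## 1. Introduction

This paper shows how common random numbers change the best possible rate for estimating the density of a conditional expectation. As an example, consider a bank that wants the density of its portfolio's value one month from now. It samples market scenarios and values the portfolio in each by averaging simulated payoffs. Usually every payoff is simulated from a new random seed. The bank could instead run some seeds in several scenarios. How much can it gain by doing so?

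In general, let $Z\sim P$ be a scenario and $W\sim Q$ an independent seed. A simulator returns $X=H(Z,W)$. We seek the density $f$ of $Y=\mathrm E(X|Z)=\mu(Z)$ from observations
$$X_{ij}=H(Z_i,W_j)=\mu(Z_i)+U(Z_i,W_j).\tag{1}$$
The rules of the experiment are:

1. The scenarios $Z_1,Z_2,\ldots$ and seeds $W_1,W_2,\ldots$ are independent samples from $P$ and $Q$. They are accessible only through their labels.
2. The function $H$ and the laws $P,Q$ are unknown.
3. A *procedure* selects pairs $(i,j)$ sequentially, possibly at random, and observes $X_{ij}$. Each observation is a *run*. The *cost* is the expected number of runs, and arithmetic is not charged.

A procedure is *independent* if it never uses a seed twice. Accuracy is measured by $\operatorname{mise}(\hat f)=\mathrm E\int(\hat f-f)^2$.

Steckley et al. [19] studied independent procedures that apply kernel smoothing to $n$ averages of $m$ runs each. With budget $c$, they obtained mise of order $c^{-4/7}$ and, after bias correction, pointwise mean squared error of order $c^{-8/11}$. In both cases, bandwidth $h$ calls for about $h^{-2}$ runs per scenario. The exponents are the cases $\beta=2$ and $\beta=4$ of $2\beta/(2\beta+3)$.

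We make three contributions, for bounded outputs and smoothness $\beta>1$.

- We construct an estimator that, after a pilot experiment, needs order $h^{-1}(1+\Lambda_{1/h})^2$ runs per scenario. Here $\Lambda_k$ is a truncated sum of the singular values of $U$. This number of runs is $o(h^{-2})$ for every simulator.
- We prove a matching minimax lower bound over all sequential procedures, with no logarithmic gap and no regularity condition on the decay of the singular values.
- We show that independent procedures cannot improve the exponent $2\beta/(2\beta+3)$, even when $U$ has rank at most two. The gain is therefore due to sharing.

The way seeds are shared matters. If all scenarios receive the same $m$ seeds, their errors need not average out. We run many seeds on a few *anchor* scenarios and use the results as control variates for all other scenarios. Regression methods [14, 21] also pool information across scenarios, but they observe $Z$ and assume that $\mu$ is smooth. We do neither.

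Standard analyses of nested simulation, such as [10, 11], draw inner samples independently across scenarios. Common random numbers are used in [15] to screen scenarios. For independent sampling, Lee and Kennedy [16] find the pointwise minimax rate for smooth binomial mixing densities, which gives the exponent $2\beta/(2\beta+3)$ after optimizing a common number of trials. Liu [17] proves that $c^{-1/3}$ is the minimax Wasserstein rate for the law of $Y$, even with sequential allocation. Our result for independent procedures is close to these two and serves as a benchmark.

The closest methodological work concerns parameter-dependent expectations. Outputs at selected parameter values serve as control variates in database Monte Carlo [2] and the reduced-basis method [4]. Heinrich and Sindambiwe [13] obtain optimal multilevel methods for integrands that are smooth in known coordinates, and [7] combines low-rank control variates with multilevel sampling. We borrow these ideas. To our knowledge, the spectral formula for the cost of density estimation and its attainment for an unknown simulator are new.

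Section 2 gives the estimator and the convergence results. Section 3 specifies the pilot experiment, and Section 4 treats examples. Proofs are in the Appendix.

## 2. The estimator and convergence results

The singular values $\lambda_1\ge\lambda_2\ge\cdots$ are those of the kernel $U\in L^2(P\otimes Q)$. Equivalently, the $\lambda_i^2$ are the eigenvalues on $L^2(P)$ of the covariance $\operatorname{cov}(H(z,W),H(z',W))$. Define
$$\tau(l)=\sum_{i>l}\lambda_i^2,\qquad \Lambda_k=\sum_{i\le k}\lambda_i+\sqrt{k\,\tau(k)}.\tag{2}$$
Thus $\tau(0)=\mathrm E\operatorname{var}(X|Z)$, and $\tau(l)$ is the squared distance from $U$ to the kernels of rank at most $l$.

Norms without a subscript are $L^2$ or Euclidean norms. Let $f^*$ be the Fourier transform of $f$, and put $|f|_\beta^2=(2\pi)^{-1}\int|t|^{2\beta}|f^*(t)|^2\,dt$. We use two assumptions.

**A1.** $|H|\le1$.

**A2.** $Y$ has a density $f$ with $|f|_\beta\le L$, where $\beta>1$.

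By Fourier inversion, A2 bounds $\|f\|_\infty$ in terms of $L$. The letter $C$ denotes an absolute constant whose value may change.

### 2.1. A shared-seed estimator

The inputs are integers $n\ge1$ and $k=2^J\ge2$. The bandwidth is $h=1/k$, and the kernel is $K_h(x)=\sin(kx)/(\pi x)$. Write $\varphi(y)=K_h(\cdot-y)\in L^2(\mathbb R)$.

**Step 1: surrogates.** The pilot experiment of Section 3.1 produces approximations $H_0,\ldots,H_J$ of $H$, with values in $[-1,1]$. Level $j$ has at most $16\cdot2^j$ anchor scenarios and at most $16\cdot 2^j$ anchor seeds. The value $H_j(z,w)$ is a known function of the outputs of $z$ with these seeds and of $w$ with these scenarios. Set
$$D_0=H_0,\qquad D_j=H_j-H_{j-1}\quad(1\le j\le J),\qquad D_{J+1}=H-H_J .$$

**Step 2: pools.** For $j=0,\ldots,J+1$, take a pool $\mathcal P_j$ of $M_j$ new seeds, with $M_j$ as in Section 3.2. Run each with all anchor scenarios of levels at most $j$. This takes at most $32\cdot2^j$ runs per seed. Define
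$$g(z)=\sum_{j=0}^{J}\frac1{M_j}\sum_{w\in\mathcal P_j}D_j(z,w),\qquad 
\tilde\mu(z)=g(z)+\frac1{M_{J+1}}\sum_{w\in\mathcal P_{J+1}}D_{J+1}(z,w).$$

**Step 3: scenarios.** Take $n$ new scenarios $Z_1,\ldots,Z_n$. Run $Z_i$ with all anchor seeds, of which there are at most $32k$. This determines $g(Z_i)$.

A *residual draw* is $R=D_{J+1}(Z_i,w)$, with $w$ sampled uniformly, with replacement, from $\mathcal P_{J+1}$. It costs one run and has conditional mean $\tilde\mu(Z_i)-g(Z_i)$. Make $k$ residual draws and set
$$m=\Big\lceil k\Big(1+\sum_{t\le k}R_t^2\Big)\Big\rceil.\tag{3}$$
Sample an integer $\ell\ge0$ with probabilities $p_\ell\propto2^{-3\ell/2}$. Let $A_0,A,A'$ equal $g(Z_i)$ plus the averages of three new sets of residual draws, of sizes $m$, $2^\ell m$ and $2^\ell m$. Put
$$\Psi_i=\varphi(A_0)+\frac1{p_\ell}\Big\{\varphi\Big(\frac{A+A'}2\Big)-\frac{\varphi(A)+\varphi(A')}2\Big\},\qquad 
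\hat f=\frac1n\sum_{i=1}^n\Psi_i.\tag{4}$$
The correction in (4) is the randomized antithetic correction of Blanchet and Glynn [1]. The sample size (3) is in the spirit of [5].

### 2.2. Convergence results: upper bound

**Theorem 1.** *Assume A1, and assume that $Y$ has a bounded density $f$. Then*
$$\operatorname{mise}(\hat f)\le\|f-K_h*f\|^2+C(1+\|f\|_\infty)\frac1{nh},\tag{5}$$
*and the cost, including the pilot experiment, is at most*
$$C\{nk(1+\Lambda_k)^2+k^4\log k\}.\tag{6}$$

Up to the constant in the variance term, (5) is the usual bound for kernel smoothing of $n$ exact observations of $Y$. The procedure is not told $\Lambda_k$. Its cost adjusts to the simulator through the pool sizes and (3).

### 2.3. Convergence results: optimal cost

A *profile* is a nonnegative, nonincreasing sequence $\nu$ with $\nu_2>0$ and $\sum\nu_i^2\le1$. Define $\tau_\nu$ and $\Lambda_k(\nu)$ by (2) with $\nu$ in place of $\lambda$. Let $\mathcal H(\beta,L,\nu)$ consist of all simulators $(H,P,Q)$ that satisfy A1, A2 and
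$$\tau(l)\le\tau_\nu(l)\quad\text{for all }l\ge0 .$$
Let $c_{\rm all}(\varepsilon)$ be the infimum of the worst-case cost over procedures whose mise is at most $\varepsilon^2$ throughout this class. Define $c_{\rm ind}(\varepsilon)$ in the same way for independent procedures.

**Theorem 2.** *For each $\beta>1$ there is $L_0$ such that, for every $L\ge L_0$, every profile $\nu$ and all sufficiently small $\varepsilon$,*
$$c_{\rm all}(\varepsilon)\asymp\varepsilon^{-2}k^2\Lambda_k(\nu)^2,\qquad 
c_{\rm ind}(\varepsilon)\asymp\varepsilon^{-2}k^3,\qquad k=\lceil\varepsilon^{-1/\beta}\rceil .$$
*The constants and the range of $\varepsilon$ depend only on $\beta,L,\nu_2$. Moreover:*

1. *The estimator (4) attains the first order with inputs that depend only on $\beta,L,\varepsilon$.*
2. *Both lower bounds hold even if the scenarios are observed.*
3. *For every profile, $c_{\rm all}(\varepsilon)/c_{\rm ind}(\varepsilon)\to0$ as $\varepsilon\to0$.*

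If $\nu_i\asymp i^{-r}$, then $\Lambda_k(\nu)$ has order $k^{1-r}$, $\log k$ or $1$ according as $r<1$, $r=1$ or $r>1$. Solving for $\varepsilon$ gives the following rates.

**Corollary 1.** *In the setting of Theorem 2, the minimax mise over procedures of cost at most $c$ has order*
$$\begin{cases}
c^{-2\beta/(2\beta+4-2r)},&\nu_i\asymp i^{-r},\ \tfrac12<r<1,\\
(c/\log^2c)^{-2\beta/(2\beta+2)},&\nu_i\asymp i^{-1},\\
c^{-2\beta/(2\beta+2)},&\sum\nu_i<\infty .
\end{cases}$$
*Over independent procedures it has order $c^{-2\beta/(2\beta+3)}$ for every profile.*

The table compares these rates with the classical rate for exact observations [20].

| Setting | $\beta=2$ | $\beta=4$ |
|---|---|---|
| Independent seeds | $c^{-4/7}$ | $c^{-8/11}$ |
| Shared seeds, $\nu_i\asymp i^{-3/4}$ | $c^{-8/13}$ | $c^{-16/21}$ |
| Shared seeds, $\sum\nu_i<\infty$ | $c^{-2/3}$ | $c^{-4/5}$ |
| $c$ exact observations of $Y$ | $c^{-4/5}$ | $c^{-8/9}$ |

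The last row is out of reach even at finite rank. An error of size $\delta$ in one inner expectation can distort the density at scale $h$ by $\delta/h$, and estimating that expectation to within $\varepsilon h$ takes order $(\varepsilon h)^{-2}$ runs.

The upper bound extends to unbounded outputs at a logarithmic price. The next result covers normal errors of bounded variance when $Y$ has exponential tails.

**Corollary 2.** *Assume A2, and replace A1 by $\mathrm E e^{|X|/b}\le2$ for a known $b$. Then mise $O(\varepsilon^2)$ is attainable at cost $O(\varepsilon^{-2}k^2(1+\Lambda_k)^2\log^2(1/\varepsilon))$, where $k=\lceil\varepsilon^{-1/\beta}\rceil$. The constants depend only on $b,\beta,L$.*

## 3. Implementation and pool-size selection

### 3.1. Anchors and surrogates

The surrogates have the form of CUR approximations; see [3] for the case of a fully known matrix. Ours must be accurate on new rows and new columns, with no incoherence condition. We use two published results.

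**Fact A** ([6, Theorem 1.1, inequality (2)], with $\kappa=0$ and $4d$ points). *Given a subspace $V\subset\mathbb R^N$ of dimension $d\ge2$, one can draw a set $I$ of at most $4d$ indices and a linear map $F:\mathbb R^N\to V$ that uses only the coordinates in $I$, such that $\mathrm E\|u-Fu\|^2\le5\operatorname{dist}(u,V)^2$ for every $u$.*

**Fact B** ([12, Theorem 11.3]). *Let $(\xi,X)$ take values in $\mathbb R^d\times[-1,1]$. Let $\hat r$ be the linear least-squares fit to $N$ independent copies, clipped to $[-1,1]$. Then*
$$\mathrm E(X-\hat r(\xi))^2\le8\inf_\theta\mathrm E(X-\theta^\top\xi)^2+Cd(1+\log N)/N .$$

The form above follows from the one in [12] by adding $\mathrm E\operatorname{var}(X|\xi)$ to both sides.

The pilot experiment has three parts.

1. Take $N=32k^2J$ scenarios $z_1,\ldots,z_N$ and $k^2$ seeds, and run all pairs. For each $j\le J$, let $V$ be spanned by the leading $2(2^j+1)$ left singular vectors of the output matrix. Apply Fact A. The scenarios indexed by $I$ are the level-$j$ anchor scenarios.
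2. Repeat with new samples, exchanging the roles of scenarios and seeds. This gives the anchor seeds.
3. Take $k^3J$ new independent pairs $(z,w)$. Run each pair, run $z$ with all anchor seeds, and run $w$ with all anchor scenarios. For each $j$, regress $H(z,w)$ on the products $H(z,w')H(z',w)$, where $z'$ and $w'$ range over the level-$j$ anchors. Let $H_j$ be the fit, clipped to $[-1,1]$.

This uses at most $Ck^4\log k$ runs.

**Proposition 1.** *Under A1, $\mathrm E\|H-H_j\|^2\le C\{\tau(2^j)+1/k\}$ for $0\le j\le J$.*

### 3.2. Pool sizes

Take another $k^3$ independent pairs and run them as in part 3. Let $\hat v_j$ be $1/k$ plus the average of $D_j^2$ over these pairs. We use the usual multilevel allocation [9]:
$$\hat S=\sum_{j=0}^{J+1}\sqrt{2^j\hat v_j},\qquad M_j=\Big\lceil nk\hat S\sqrt{\hat v_j/2^j}\Big\rceil.\tag{7}$$

**Proposition 2.** *Under A1, $\mathrm E\|\tilde\mu-\mu\|^2\le C/(nk)$, and Step 2 has cost at most $Cnk(1+\Lambda_k)^2$.*

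## 4. Examples

Assume A1 and A2 throughout this section. In each example, Lemma 1 of the Appendix converts a bound on $\tau$ into a bound on $\Lambda_k$, and Theorem 1 gives the rate. The procedure is not told which structure is present.

### 4.1. Hidden factors

Suppose that, for some unknown measurable map $\xi$ into $[0,1]^d$,
$$\mathrm E\{H(z,W)-H(z',W)\}^2\le a\|\xi(z)-\xi(z')\|^{2s}.\tag{8}$$
Partition the cube into at most $l$ cells of diameter $O(l^{-1/d})$, and average $U$ over the scenarios in each cell. This shows that $\tau(l)=O(l^{-2s/d})$. When $2s<d$, the mise is $O(c^{-2\beta/(2\beta+3-2s/d)})$. The exponent improves on $2\beta/(2\beta+3)$ for every finite $d$, whatever the dimension of the seed.

### 4.2. Binary outputs

Let $H(z,w)=1\{w\le\mu(z)\}$ with $W$ uniform on $[0,1]$. Then (8) holds with $\xi=\mu$, $d=1$ and $s=1/2$. The mise is $O((c/\log^2c)^{-\beta/(\beta+1)})$, with no continuity assumption on $\mu$ and no restriction on the dimension of $Z$.

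### 4.3. Portfolios

Let $H$ be a sum of a fixed number of terms $a_t(z)H^{(t)}(z,w)$. Suppose that each position $a_t$ is bounded and each payoff $H^{(t)}$ satisfies (8) with $d=s=1$ for its own risk factor. Approximating the terms separately gives $\tau(l)=O(l^{-2})$. The mise is $O(c^{-\beta/(\beta+1)})$, and the number of risk factors affects only the constant.

## 5. Conclusions

For bounded black-box simulators and $\beta>1$, sharing seeds reduces the minimax cost of density estimation by a factor of order $k/\Lambda_k(\nu)^2$. This factor always diverges, and it has order $1/h$ exactly when the profile is summable.

The restriction $\beta>1$ comes from the cost of the pilot experiment, and the optimal cost for $\beta\le1$ is left open. The results concern orders of growth in the number of runs. The arithmetic is polynomial in $n$ and $k$ but substantial, and we have not tested the procedure numerically.

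## Appendix: Proofs

### A.1. The sequence $\Lambda_k$

**Lemma 1.** *For any nonnegative, nonincreasing, square-summable sequence $\lambda$:*

(a) *If $1\le q\le k$, then $\Lambda_q/2\le\Lambda_k\le2\sqrt{k/q}\,\Lambda_q$. Also $\Lambda_k=o(\sqrt k)$.*

(b) *If $k=2^J$, then $\Lambda_k\le\sqrt{\tau(0)}+\sum_{j=0}^J\sqrt{2^j\tau(2^j)}\le C\Lambda_k$.*

*Proof.* (a) We have $q\sum_{q<i\le k}\lambda_i^2\le q\lambda_q\sum_{i\le k}\lambda_i\le(\sum_{i\le k}\lambda_i)^2$, which gives $\Lambda_q\le2\Lambda_k$. By Cauchy–Schwarz, $\Lambda_k\le\sum_{i\le q}\lambda_i+2\sqrt{k\tau(q)}$. This gives the second inequality. Dividing it by $\sqrt k$ and letting $k\to\infty$ and then $q\to\infty$ gives the last claim.

(b) The first inequality is Cauchy–Schwarz on the blocks $(2^j,2^{j+1}]$. For the second, $\sqrt{\tau(0)}\le\Lambda_k$, and monotonicity gives
$$\sqrt{2^j\tau(2^j)}\le\sum_{i=j}^{J-1}2^{(j-i)/2}\,2^i\lambda_{2^i}+\sqrt{2^j\tau(k)}.$$
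Sum over $j$ and use $\sum_{i<J}2^i\lambda_{2^i}\le2\sum_{i\le k}\lambda_i$. ∎

### A.2. Proof of Proposition 1

The first lemma uses a leave-one-out argument familiar from ridge regression [18].

**Lemma 2.** *Let $y,y_1,\ldots,y_m$ be i.i.d. in the unit ball of $\mathbb R^N$. Suppose $\mathrm E\operatorname{dist}(y,V_0)^2\le t$ for a subspace $V_0$ of dimension at most $r$, where $1\le r<N/2$. Let $V$ be spanned by the leading $2r$ eigenvectors of $\Gamma=\sum_{s\le m}y_sy_s^\top$. Then*
$$\mathrm E\operatorname{dist}(y,V)^2\le8t+4r/m.$$

*Proof.* Put $y_{m+1}=y$ and
$$\Gamma_+=\Gamma+yy^\top,\qquad T=\sum_{s\le m+1}\operatorname{dist}(y_s,V_0)^2,\qquad\rho=1+T/r.$$
For both $\Gamma$ and $\Gamma_+$, the eigenvalues after the $r$th sum to at most $T$. Hence the eigenvalues of $\Gamma$ on $V^\perp$ are at most $\rho$. Also $\Gamma_++\rho\preceq2(\Gamma+\rho)$, because $\|y\|^2\le1\le\rho$. Therefore
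$$\operatorname{dist}(y,V)^2\le2\rho\,y^\top(\Gamma+\rho)^{-1}y\le4\rho\,y^\top(\Gamma_++\rho)^{-1}y.$$
Since $\rho$ and $\Gamma_+$ are symmetric in $y_1,\ldots,y_{m+1}$, the right side has expectation
$$\frac4{m+1}\mathrm E\big[\rho\operatorname{tr}\{\Gamma_+(\Gamma_++\rho)^{-1}\}\big]\le\frac{4\,\mathrm E(r\rho+T)}{m+1}\le\frac{4r}m+8t.\qquad∎$$

Fix $j$ and let $r=2^j+1$.

*The anchors represent the pilot rows.* Since $H=\mu+U$, there is a kernel $\sum_{s\le r}a_s(z)b_s(w)$ within squared distance $\tau(2^j)$ of $H$. Condition on $z_1,\ldots,z_N$ and put $y(w)=N^{-1/2}(H(z_i,w))_{i\le N}$. Let $V_0$ be spanned by the vectors $(a_s(z_i))_{i\le N}$. The quantity $t=\int\operatorname{dist}(y,V_0)^2dQ$ has expectation at most $\tau(2^j)$. Lemma 2 with $m=k^2$, followed by Fact A, gives $|I|\le8r\le16\cdot2^j$ and
$$\mathrm E\int\|y-Fy\|^2dQ\le40\{\tau(2^j)+1/k\}.$$
For an index set $S$, let $d_S(z)\in[0,1]$ be the squared $L^2(Q)$ distance from $H(z,\cdot)$ to the span of $\{H(z_i,\cdot):i\in S\}$. Every coordinate of $Fy(\cdot)$ belongs to this span for $S=I$. Thus
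$$\mathrm E\,\frac1N\sum_{i\le N}d_I(z_i)\le40\{\tau(2^j)+1/k\}.\tag{9}$$

*They also represent new rows.* We use sample compression [8]. Fix a deterministic $S$ with $|S|\le16k\le N/2$. Given the scenarios in $S$, the remaining $d_S(z_i)$ are i.i.d. with mean $\bar d_S=\int d_S\,dP$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathrm E\exp\Big\{N\bar d_S/4-\sum_{i\le N}d_S(z_i)\Big\}\le1.$$
Sum over the at most $(N+1)^{16k}$ such sets. Jensen's inequality then gives
$$\mathrm E\Big\{N\bar d_I/4-\sum_{i\le N}d_I(z_i)\Big\}\le16k\log(N+1).$$
By (9) and the choice of $N$, $\mathrm E\bar d_I\le C\{\tau(2^j)+1/k\}$. The argument used only boundedness and the rank-$r$ approximation of $H$, so it applies equally to the anchor seeds.

*The regression.* Let $\Pi$ project a kernel, as a function of $w$, onto the span of the anchor rows. Let $\Pi'$ project it, as a function of $z$, onto the span of the anchor columns. These orthogonal projections commute, so
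$$\mathrm E\|H-\Pi\Pi'H\|^2\le\mathrm E\|H-\Pi H\|^2+\mathrm E\|H-\Pi'H\|^2\le C\{\tau(2^j)+1/k\}.$$
The kernel $\Pi\Pi'H$ is a linear combination of the at most $256k^2$ regressors in part 3. Apply Fact B conditionally on the anchors. With $k^3J$ observations, its last term is at most $C/k$. ∎

### A.3. Proof of Proposition 2

Let $v_j=\|D_j\|^2$, and condition on everything that precedes the drawing of the pools. Since $\sum_jD_j=H$, the variable $\tilde\mu(z)$ is unbiased for $\mu(z)$. By independence of the pools and (7), its integrated variance is at most
$$\sum_j\frac{v_j}{M_j}\le\frac1{nk}\sum_j\frac{v_j}{\hat v_j}\,\frac{\sqrt{2^j\hat v_j}}{\hat S}\le\frac1{nk}\max_j\frac{v_j}{\hat v_j}.$$
Put $e_j=|\hat v_j-1/k-v_j|$. As $D_j^2\le4$, we have $\mathrm Ee_j\le4k^{-3/2}$. As $\hat v_j\ge1/k$, we have $v_j/\hat v_j\le1+ke_j$. The maximum therefore has expectation at most $1+4(J+2)k^{-1/2}\le C$. This proves the first claim.

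Step 2 makes at most $32\sum_j2^jM_j\le32(nk\hat S^2+4k)$ runs. We have $\hat v_0\le2$, and Proposition 1 gives $\mathrm E\hat v_j\le C\{\tau(2^{j-1})+1/k\}$ for $j\ge1$. By Minkowski's inequality and Lemma 1(b),
$$(\mathrm E\hat S^2)^{1/2}\le\sum_{j=0}^{J+1}\sqrt{2^j\,\mathrm E\hat v_j}\le C(1+\Lambda_k).\qquad∎$$

### A.4. Proof of Theorem 1

The Fourier transform of $\varphi(y)$ is $e^{-ity}1\{|t|\le k\}$. Thus $\varphi$ is a smooth Lipschitz map into $L^2(\mathbb R)$, with $\|\varphi(y)\|^2\le k$ and $\|\varphi''(y)\|^2\le k^5$.

**Lemma 3.** *If $Y$ has a bounded density $f$, then for any random variable $\tilde Y$ on the same space,*
$$\|\mathrm E\varphi(\tilde Y)-\mathrm E\varphi(Y)\|^2\le C\|f\|_\infty k^2\,\mathrm E(\tilde Y-Y)^2.$$

*Proof.* For $\|u\|=1$, the function $G(y)=\langle\varphi(y),u\rangle=(K_h*u)(y)$ satisfies $\|G'\|\le k$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$. Then $|G(\tilde y)-G(y)|\le|\tilde y-y|\,\mathcal MG'(y)$. By Cauchy–Schwarz,
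$$|\mathrm EG(\tilde Y)-\mathrm EG(Y)|^2\le\mathrm E(\tilde Y-Y)^2\,\|f\|_\infty\|\mathcal MG'\|^2.$$
Take the supremum over $u$. ∎

**Lemma 4.** *Construct $\Psi$ by (3) and (4) from a constant $g$ and i.i.d. draws $R$ with $|R|\le2$ and $\mathrm ER^2=v$. Then $\mathrm E\Psi=\varphi(g+\mathrm ER)$ and $\mathrm E\|\Psi\|^2\le Ck$. The expected number of draws is at most $C(k+k^2v)$.*

*Proof.* The last claim follows from $\mathrm Em\le2k+k^2v$ and $\sum_\ell p_\ell2^\ell<\infty$.

Let $T=\sum_{t\le k}R_t^2$ and $\rho=k^2v/m\le kv/(1+T)$. Chernoff's bound gives $\mathrm P(T<kv/2)\le e^{-kv/32}$. Hence
$$\mathrm E\rho^2\le4+(kv)^2e^{-kv/32}\le C.$$
Condition on $m$. For fixed $\ell$, let $s=2^\ell m$ and let $\Delta_\ell$ be the expression in braces in (4). Taylor's formula gives $\|\Delta_\ell\|^2\le k^5(A-A')^4$. Expanding the fourth moment gives $\mathrm E(A-A')^4\le C(v^2/s^2+v/s^3)$. Since $m\ge k$,
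$$\mathrm E(\|\Delta_\ell\|^2\mid m)\le Ck\,4^{-\ell}(\rho^2+\rho).$$
As $\sum_\ell4^{-\ell}/p_\ell<\infty$, this proves $\mathrm E\|\Psi\|^2\le Ck$.

Finally, let $\Phi_s=\mathrm E\varphi(g+\bar R_s)$, where $\bar R_s$ averages $s$ draws. Then
$$\mathrm E(\Psi\mid m)=\Phi_m+\sum_{\ell\ge0}(\Phi_{2^{\ell+1}m}-\Phi_{2^\ell m})=\lim_{s\to\infty}\Phi_s=\varphi(g+\mathrm ER).$$
The series converges absolutely by the preceding bound. ∎

Condition on the pilot experiment and the pools. By Lemma 4, the $\Psi_i$ are i.i.d. with mean $\bar f=\int\varphi(\tilde\mu(z))\,P(dz)$ and second moment at most $Ck$. Their Fourier transforms vanish outside $[-k,k]$, so they are orthogonal to $f-K_h*f$. Therefore
$$\operatorname{mise}(\hat f)\le\|f-K_h*f\|^2+\mathrm E\|\bar f-K_h*f\|^2+Ck/n.$$
Since $K_h*f=\mathrm E\varphi(Y)$, Lemma 3 and Proposition 2 bound the middle term by $C\|f\|_\infty k/n$. This proves (5).

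The pool seeds and $Z_i$ are independent of the pilot experiment. Thus a residual draw has unconditional second moment
$$\mathrm E\|H-H_J\|^2\le C\{\tau(k)+1/k\}\le C(1+\Lambda_k^2)/k.$$
By Lemma 4, Step 3 costs at most $Ck(1+\Lambda_k^2)$ per scenario. Adding the costs of the pilot experiment and Step 2 proves (6). ∎

### A.5. Proof of Theorem 2

**Upper bounds.** Use a power of two $k\asymp\varepsilon^{-1/\beta}$ large enough that $\|f-K_h*f\|^2\le L^2k^{-2\beta}\le\varepsilon^2/2$. Choose $n\asymp k/\varepsilon^2$ so that the last term of (5) is at most $\varepsilon^2/2$.

Lemma 1(b) gives $\Lambda_k\le C\Lambda_k(\nu)$ on the class, and $\Lambda_k(\nu)\ge\nu_2$. Because $\beta>1$, we have $k^4\log k=o(\varepsilon^{-2}k^2)$. Now (6) gives the bound on $c_{\rm all}$. By Lemma 1(a), changing $k$ by a bounded factor does not affect its order.

For $c_{\rm ind}$, use Step 3 alone, with $g=0$ and with draws $H(Z_i,W)$ from new seeds. Lemma 4 gives mise at most $L^2k^{-2\beta}+Ck/n$ at cost $Cnk^2$.

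**A family of densities.** Fix a smooth density $f_0$ supported in $[-3/4,3/4]$ and equal to 1 on $[0,1/2]$. Set $L_0=|f_0|_\beta+1$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)$ and $|\psi|,|\psi'|\le1$. Put $\kappa=\|\psi'\|^2$.

Let $q=\lfloor a_\beta\varepsilon^{-1/\beta}\rfloor$ for a small constant $a_\beta>0$. Divide $[0,1/2]$ into $2q$ equal cells. Consider disjoint blocks $B_1,\ldots,B_p$, where $B_i$ is a union of $n_i\ge1$ cells, and positive weights $\pi_i$ summing to one. Let $\psi_i(x)$ be the sum of $\psi(4q(x-x_0))$ over the left endpoints $x_0$ of the cells in $B_i$. For $\omega\in\{0,1\}^p$, define
$$f_\omega=f_0+\sum_i\omega_i\delta_i\psi_i',\qquad\delta_i^2=\frac{4\varepsilon^2\pi_i}{\kappa qn_i}.$$
Then $\|\delta_i\psi_i'\|^2=16\varepsilon^2\pi_i$. For small $\varepsilon$ we have $|\delta_i\psi_i'|\le8\varepsilon\sqrt{q/\kappa}\le1/2$, so $f_\omega$ is a density.

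The bumps have disjoint supports. Computing an integer-order derivative and interpolating gives $|f_\omega-f_0|_\beta\le C_\beta q^\beta\varepsilon$. This is at most 1 for suitable $a_\beta$, so A2 holds.

The map $x\mapsto x+\delta_i\psi_i(x)$ is an increasing bijection of each cell. Write its inverse as $z\mapsto z+t_i(z)$. Then $|t_i|\le\delta_i$, and $t_i=0$ outside $B_i$. Take $Z\sim f_0$. By a change of variables, $\mu_\omega(Z)$ has density $f_\omega$, where
$$\mu_\omega(z)=z+\sum_i\omega_it_i(z).$$

We use a weighted, sequential form of Assouad's lemma; compare [17, 20].

**Lemma 5.** *Consider simulators with conditional means $\mu_\omega$, and a procedure that observes all scenarios. Suppose that flipping $\omega_i$ changes the conditional law of a run, given the past, only if its scenario lies in $B_i$. Suppose that the Kullback–Leibler divergence is then at most $\gamma/\pi_i$ in either direction. If the mise is at most $\varepsilon^2$ for all $\omega$, then the cost is at least $1/(2\gamma)$ for some $\omega$.*

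*Proof.* Let $\bar c$ be the cost averaged over uniform $\omega$, which we may assume finite. Let $\mathrm P_\omega$ be the law of the scenarios, the procedure's randomization and its observations. Let $\omega^i$ be $\omega$ with bit $i$ flipped, and let $N_i$ count the runs in $B_i$. The chain rule, applied to the first $T$ runs with $T\to\infty$, gives
$$\operatorname{KL}(\mathrm P_\omega,\mathrm P_{\omega^i})\le\gamma\,\mathrm E_\omega N_i/\pi_i.$$
Let $d_i$ be the total variation distance between these laws, averaged over $\omega$. By Pinsker's and Jensen's inequalities, $(\sum_i\pi_id_i)^2\le\gamma\bar c/2$.

Estimate $\omega_i$ by choosing the candidate nearer to $\hat f$ in $L^2(B_i)$. A wrong choice forces squared error at least $4\varepsilon^2\pi_i$ on $B_i$. Its average probability is at least $(1-d_i)/2$. Hence $\varepsilon^2\ge2\varepsilon^2(1-\sum_i\pi_id_i)$, so $\sum_i\pi_id_i\ge1/2$ and $\bar c\ge1/(2\gamma)$. ∎

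**Lower bound for all procedures.** Write $\Lambda=\Lambda_q(\nu)$, and put $b_i=\{\nu_i^2+\tau_\nu(q)/q\}^{1/2}$ for $i\le q$. Then
$$\sum_{l<i\le q}b_i^2\le\tau_\nu(l)\quad(l\ge0),\qquad\sum_{i\le q}b_i\ge\Lambda/2.$$
Keep the indices $i=1,\ldots,p$ with $b_i\ge\Lambda/(4q)$. Their sum $b=\sum_{i\le p}b_i$ is at least $\Lambda/4$. Choose
$$n_i=\lceil qb_i^2\rceil,\qquad\pi_i=\frac{b_i}b,\qquad\eta_i^2=\frac{16n_i\delta_i^2}{qb_i^2}=\frac{64\varepsilon^2}{\kappa q^2b^2\pi_i}.$$
The blocks fit because $\sum n_i\le2q$. Also $\eta_i\ge4\delta_i$. Since $b^2\pi_i=bb_i\ge\nu_2^2/(16q)$, all $\eta_i$ are at most $1/2$ for small $\varepsilon$.

Let the seed have independent coordinates $w_i\in\{-1,1\}$ with means $\omega_i\eta_i$, and set
$$H(z,w)=z+\sum_{i\le p}t_i(z)w_i/\eta_i.$$
Then $|H|\le1$, and the conditional mean is $\mu_\omega$. The error is the sum of the rank-one kernels $t_i(z)(w_i-\omega_i\eta_i)/\eta_i$. They have disjoint supports, and the $i$th has squared norm at most
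$$\frac{n_i}{4q}\,\frac{\delta_i^2}{\eta_i^2}\le b_i^2.$$
Thus $\tau(l)\le\tau_\nu(l)$ for all $l$, and the simulator belongs to the class.

A run in $B_i$ reveals either nothing or coordinate $i$ of its seed. A run outside the blocks reveals nothing. A previously revealed coordinate contributes no divergence. An unrevealed one is independent of the past and contributes at most $\eta_i^2/(1-\eta_i^2)\le2\eta_i^2$, by the chi-squared bound. Lemma 5 therefore applies with $\gamma=128\varepsilon^2/(\kappa q^2b^2)$. The cost is at least a constant times $\varepsilon^{-2}q^2\Lambda_q(\nu)^2$, and Lemma 1(a) lets us replace $q$ by $k$.

**Lower bound for independent procedures.** Take $p=q$, $n_i=1$ and $\pi_i=1/q$, so that $\delta_i^2=4\varepsilon^2/(\kappa q^2)$. Let $\sigma=\nu_2/4$, let $W$ be uniform on $[-1,1]$, and set
$$H(z,w)=z+\sigma\{w+a(z)(1-w^2)\},\qquad a(z)=\frac{3(\mu_\omega(z)-z)}{2\sigma}.$$
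The conditional mean is $\mu_\omega$. For small $\varepsilon$ we have $|a|\le1/4$, so the expression in braces is an increasing bijection of $[-1,1]$. Hence $|H|\le1$. The error has rank at most two and squared norm at most $\sigma^2\le\tau_\nu(1)$, so the simulator belongs to the class.

With a new seed, the likelihood ratio of the output relative to the case $a=0$ is $(1-2aw)^{-1}$, where $w$ is the seed that produces this output. The ratio lies in $[2/3,2]$ and differs from 1 by at most $4|a|$. Both divergences are therefore at most $Ca^2\le C\delta_i^2/\sigma^2$. Lemma 5 with $\gamma=C\varepsilon^2/(\nu_2^2q^3)$ gives the bound on $c_{\rm ind}$.

Finally, $c_{\rm all}/c_{\rm ind}\asymp\Lambda_k(\nu)^2/k\to0$ by Lemma 1(a). ∎

### A.6. Proof of Corollary 2

Take a power of two $k\asymp\varepsilon^{-1/\beta}$. Let $H^B$ be $H$ clipped to $[-B,B]$. The tail assumption gives $\|H-H^B\|^2\le4b^2e^{-B/b}$. Choose a power of two $B\ge1$ with $B=O(\log(1/\varepsilon))$ and $\|H-H^B\|\le\varepsilon/k$.

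Apply the procedure to $H^B/B$, with $Bk$ in place of $k$ and with $n=\lceil Bk/\varepsilon^2\rceil$. In the proof of Theorem 1, use Lemma 3 to compare $\tilde\mu(Z)$ directly with $Y/B$. The density of $Y/B$ is at most $B\|f\|_\infty$, and
$$\mathrm E\{\tilde\mu(Z)-Y/B\}^2\le\frac C{nBk}+\frac{2\varepsilon^2}{(Bk)^2}.$$
Returning to the original scale divides squared $L^2$ errors by $B$. The mise is therefore $O(k^{-2\beta}+Bk/n+\varepsilon^2)=O(\varepsilon^2)$.

Clipping increases each $\sqrt{\tau(l)}$ by at most $\varepsilon/k$. By Lemma 1, the value of $\Lambda_{Bk}$ for $H^B/B$ is $O(1+\Lambda_k)$. Now (6) gives the stated cost. ∎
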